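# On functions with a common quasi-Hessian

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

For a twice continuously differentiable function on an open convex set, the Hessian has two basic properties:

- (i) it is positive semidefinite everywhere exactly when the function is convex;
- (ii) it determines the function up to an affine summand.

Komlósi [5] showed that, away from stationary points, the *quasi-Hessian* takes over role (i) for the pseudoconvex functions of Mangasarian [8]. We ask what becomes of (ii): to what extent does the quasi-Hessian determine the function?

Throughout, $C\subset\mathbb R^n$ is nonempty, open and convex, $n\ge2$, and $f,g$ are twice continuously differentiable on $C$.

**Definition 1.1** ([5]). Let $d$ and the columns of the $n\times(n-1)$ matrix $B$ form an orthonormal basis, and write $x=vd+Bu=(v,u)$. The basis is *admissible* for $f$ at $a=(v_0,u_0)$ if $f_v(a)\neq0$. The equation $f(v,u)=t$ is then solved near $a$ by $v=h(u,t)$. The *quasi-Hessian* of $f$ at $a$ is
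$$Qf(a)=Q_Bf(a,d)=-f_v(a)\,\nabla_u^2h(u_0,f(a)).$$

**Definition 1.2.** The function $f$ is *pseudoconvex* if $f(x)<f(y)$ implies $\nabla f(y)^\top(x-y)<0$. It is *pseudolinear* if both $f$ and $-f$ are pseudoconvex.

The functions with zero quasi-Hessian are the pseudolinear ones, which were described by Rapcsák [9] and Komlósi [6]. This is the only case of our question that we know to have been treated. Since $Qf$ is nonlinear in $f$, it gives no information on the equation $Qf=Qg$.

Our aim is to show that this equation nevertheless behaves like a linear one from dimension four on. Let $n\ge4$, let $f,g$ have positive definite quasi-Hessians, and let $\nabla f\ne\nabla g$ everywhere. Then at each point the quasi-Hessians agree in a suitable basis if and only if $f-g$ is pseudolinear (Theorem 3.2).

More can be said when one basis, admissible on all of $C$, is kept fixed.

- If the quasi-Hessian has rank at least two everywhere, then together with the gradient at one point it determines the function up to a constant (Theorem 4.3).
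- If it has at least three positive eigenvalues everywhere, then two functions sharing it differ by a function of a linear fractional function. We characterize all such pairs (Theorem 5.1).
- Under the same eigenvalue condition, the number of functions sharing it, counted up to constants, is one, two or the continuum. We describe the infinite families (Theorem 6.2).

Section 7 shows that the numbers two and three in these hypotheses cannot be lowered. In particular, for $n=3$ a positive definite quasi-Hessian can belong to exactly four functions.

There are related questions in surface theory. Cartan [1] studied surfaces with a given second fundamental form. The alternative "at most two, or infinitely many" recalls Bonnet's problem (see [7]). These concern single surfaces, and we do not use them.

## 2. The quasi-Hessian as a quadratic form

We first put the quasi-Hessian into a convenient form. Write $a\circ b=ab^\top+ba^\top$, and let $T_f$ be the hyperplane orthogonal to $\nabla f$. For an admissible basis put
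$$\omega_f=\frac{\nabla f_v}{f_v}-\frac{f_{vv}}{2f_v^2}\nabla f,\qquad S_f=\nabla^2f-\nabla f\circ\omega_f. \tag{2.1}$$
Formula (4.1) of [5] states that $Qf=B^\top S_fB$.

**Lemma 2.1.** *$S_f$ is the only symmetric matrix that annihilates $d$ and agrees with $\nabla^2f$ as a form on $T_f$. Moreover, $Qf=Qg$ if and only if $S_f=S_g$.*

**Proof.** Since $\omega_f^\top d=f_{vv}/(2f_v)$, we have
$$\nabla f_v=f_v\omega_f+(\omega_f^\top d)\nabla f, \tag{2.2}$$
which says that $S_fd=0$. Agreement on $T_f$ is clear, and uniqueness follows from $\mathbb R^n=T_f\oplus\mathbb Rd$. Finally, $S_f=B(Qf)B^\top$. ■

**Remark 2.2.** Thus all quasi-Hessians at a point are congruent to the restriction of $\nabla^2f$ to $T_f$. They need not be similar, as is stated in [5, Theorem 4.2]. For $f=x_1+x_2^2/2$ and $d=(\cos\alpha,\sin\alpha)$, the quasi-Hessian at $0$ is $1/\cos^2\alpha$. Congruence suffices for the definiteness criteria of [5].

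The following condition is therefore independent of the basis:

(P3) $\nabla f\neq0$, and the quasi-Hessian of $f$ has at least three positive eigenvalues, at every point of $C$.

For a pseudoconvex function without stationary points, (P3) means that the rank is at least three. Under (P3), $\nabla^2f$ cannot vanish on a subspace of codimension at most two in $T_f$. Hence:

(NF) $f$ is not constant on any open piece of an affine subspace of dimension at least $n-3$.

We also need some facts on a $C^2$ function $w$ with nonvanishing gradient on $C$. It is pseudolinear if and only if $\nabla^2w$ vanishes on $T_w$ everywhere (apply [5, Theorem 7.2] to $\pm w$). In that case each level set is the intersection of $C$ with a hyperplane [2], and
$$\nabla^2w=\nabla w\circ\Omega_w$$
for a unique continuous vector field $\Omega_w$. Differentiation gives
$$\Omega_{\chi(w)}=\Omega_w+\frac{\chi''(w)}{2\chi'(w)}\nabla w,\qquad \Omega_{\ell_1/\ell_0}=-\nabla\log\ell_0, \tag{2.3}$$
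where $\chi'\ne0$, and $\ell_0>0$ and $\ell_1$ are linearly independent affine functions.

## 3. Equality of quasi-Hessians in a variable basis

In this section the basis may depend on the point in an arbitrary way. Consider the condition

(EQ) at each point of $C$ there is a basis, admissible for $f$ and $g$, in which $Qf=Qg$.

The next lemma is classical (see [4]). We include its short proof.

**Lemma 3.1.** *If the second fundamental form of a $C^2$ hypersurface has constant rank, then the hypersurface is locally foliated by open pieces of affine subspaces, tangent to the null spaces of the form.*

**Proof.** Write the hypersurface as the graph of $U$. By the rank theorem, the image of $\nabla U$ is locally a $C^1$ manifold $\Gamma$, and the fibres are connected $C^1$ manifolds. At every point of the fibre over $\pi\in\Gamma$, the tangent space is
$$\ker\nabla^2U=(\operatorname{im}\nabla^2U)^\perp=(T_\pi\Gamma)^\perp.$$
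So the fibre is flat, and $U$ is affine on it. ■

**Theorem 3.2.** *Suppose that $\nabla f$, $\nabla g$ and $\nabla f-\nabla g$ vanish nowhere on $C$.*

- (i) *If $f$ satisfies* (P3) *and* (EQ) *holds, then $f-g$ is pseudolinear.*
- (ii) *If $f$ and $g$ have positive definite quasi-Hessians and $f-g$ is pseudolinear, then* (EQ) *holds.*

**Proof.** Put $w=f-g$ and $K=T_f\cap T_g=T_f\cap T_w$.

(i) By Lemma 2.1, $\nabla^2w$ vanishes on $K$ at every point. Suppose that its restriction $\mathrm{II}$ to $T_w$ is nonzero somewhere. On the level surface of $w$ through that point, choose an open piece $M$ on which $\mathrm{II}$ has constant positive rank.

On $M$ the subspace $K$ is a hyperplane of $T_w$, so
$$\mathrm{II}(\xi,\xi)=(\nabla f^\top\xi)\,\mu(\xi)$$
with a nonzero linear form $\mu$ on $T_w$. The null space of $\mathrm{II}$ is $K\cap\ker\mu$. It lies in $T_f$ and has dimension at least $n-3$. Hence $f$ is constant on the flat leaves given by Lemma 3.1, contrary to (NF).

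(ii) Fix a point. The two Hessians agree on $K\subset T_w$. If $T_f=T_g$, any admissible basis will do, by Lemma 2.1.

Otherwise choose $\xi\in T_f$ orthogonal to $K$ and of unit length for the form $\nabla^2f$. Choose $\eta\in T_g$ in the same way for $\nabla^2g$. Then $\mathbb R^n=K\oplus\mathbb R\xi\oplus\mathbb R\eta$. Define a symmetric form $S$ to be $\nabla^2f$ on $T_f$ and $\nabla^2g$ on $T_g$, with $S(\xi,\eta)=1$. The vector $\xi-\eta$ is in the kernel of $S$ and lies in neither $T_f$ nor $T_g$. For $d=(\xi-\eta)/\|\xi-\eta\|$, Lemma 2.1 gives $S_f=S=S_g$. ■

## 4. Conditions ensuring uniqueness

From now on the basis $\{d,B\}$ is fixed. Let $\mathcal A$ be the class of $C^2$ functions for which it is admissible throughout $C$. For $f\in\mathcal A$ put
$$\mathcal M(f)=\{g\in\mathcal A: Qg=Qf\text{ on }C\},$$
where functions differing by a constant are identified.

Write $Q=Qf$, $\partial_j=\partial/\partial u_j$ and $p^f=-\nabla_uf/f_v$. In the coordinates $(u,t)$ we have $p^f=\nabla_uh$ and $h_t=1/f_v$. Differentiation in $u_j$ at fixed $t$ is the operator $X_j^f=\partial_j+p_j^f\partial_v$. Hence $X_j^fp_i^f=-Q_{ij}/f_v$.

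For $g\in\mathcal M(f)$ introduce the $C^1$ functions
$$q=p^g-p^f,\qquad \lambda=1/f_v-1/g_v.$$
The two gradients are parallel exactly when $q=0$, and equal exactly when $q=0$ and $\lambda=0$. Since $X_j^f=X_j^g-q_j\partial_v$,
$$X_j^fq_i=\lambda Q_{ij}-q_j\,\partial_vp_i^g. \tag{4.1}$$

This controls $q$ along the level surfaces. The next lemma controls it across them.

**Lemma 4.1.** *The functions $q_kQ_{ij}-q_jQ_{ik}$ do not depend on $v$.*

**Proof.** For smooth $f$ we have $\partial_vp_k^f=h_{kt}/h_t$ and $h_tQ_{ij}=-h_{ij}$. Therefore
$$\partial_kQ_{ij}+\partial_v(p_k^fQ_{ij})=h_t^{-1}X_k^f(h_tQ_{ij})=-h_{ijk}/h_t,$$
which is symmetric in $j,k$. Thus
$$\partial_kQ_{ij}-\partial_jQ_{ik}+\partial_v(p_k^fQ_{ij}-p_j^fQ_{ik})=0.$$
Under mollification of a $C^2$ function, $p^f$ and $Q$ converge locally uniformly. So this identity holds for all $f\in\mathcal A$ in the sense of distributions. Subtract it from the identity for $g$, and use the convexity of $C$. ■

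Since $Q$ is only continuous, (4.1) cannot be differentiated. We use instead the inequality of Nečas (see [3, Chapter I, §2]). If $\lambda$ and a matrix field $W$ are square integrable on a ball in $\mathbb R^m$, and $\nabla\lambda=\operatorname{div}W$ as distributions, then
$$\|\lambda-\bar\lambda\|_{L^2}\le c\,\|W\|_{L^2}.$$
Here $\bar\lambda$ is the mean of $\lambda$, and $c$ depends only on $m$. We apply this as in the usual proof of Korn's inequality.

**Lemma 4.2.** *Near $0\in\mathbb R^m$, let the $\mathbb R^m$-valued function $q$ and the scalar function $\lambda$ be of class $C^1$, and let $A$ be a continuous matrix field with $\operatorname{rank}A(0)\ge2$. Suppose that $|Dq-\lambda A|\le c|q|$, $q(0)=0$ and $\lambda(0)=0$. Then $q$ and $\lambda$ vanish near $0$.*

**Proof.** Let $[\,\cdot\,]_s$ be the quadratic mean over the ball of radius $s$ about $0$. Put
$$\Lambda(r)=\sup_{s\le r}[\lambda]_s,\qquad P(r)=\sup_{s\le r}[q]_s.$$
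Below, $c$ denotes constants independent of $r$ and $s$.

From $q(u)=\int_0^1Dq(\tau u)u\,d\tau$ and Minkowski's inequality, $P(r)\le cr(\Lambda(r)+P(r))$. Thus $P(r)\le cr\Lambda(r)$ for small $r$. Consequently $E=Dq-\lambda A(0)$ satisfies
$$[E]_s\le\varepsilon(r)\Lambda(r)\quad(s\le r),$$
where $\varepsilon(r)\to0$ as $r\to0$.

The rows of $Dq$ are gradients, so as distributions
$$A_{ij}(0)\partial_k\lambda-A_{ik}(0)\partial_j\lambda=\partial_jE_{ik}-\partial_kE_{ij}.$$
The left side is an injective linear function of $\nabla\lambda$, because $A(0)$ has two independent rows. Hence $\nabla\lambda=\operatorname{div}W$ with $|W|\le c|E|$. If $\lambda_s$ is the mean of $\lambda$ on the ball of radius $s\le r$, we obtain
$$[\lambda-\lambda_s]_s\le c\,\varepsilon(r)\Lambda(r).$$
Also $|\lambda_s|\le[\lambda]_{s/2}+2^{m/2}[\lambda-\lambda_s]_s$. Together these give
$$\Lambda(r)\le\Lambda(r/2)+c\,\varepsilon(r)\Lambda(r).$$
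So $\Lambda(r)\le\frac32\Lambda(r/2)$ for all $r$ up to some $r_0>0$. But $\Lambda(r)=O(r)$, and therefore
$$\Lambda(r_0)\le(3/2)^k\Lambda(2^{-k}r_0)\to0.$$
Thus $\Lambda$ and $P$ vanish for small $r$. ■

**Theorem 4.3.** *Let $f\in\mathcal A$ have a quasi-Hessian of rank at least two everywhere, and let $g\in\mathcal M(f)$. If $\nabla f=\nabla g$ at one point, then $f-g$ is constant. If $f-g$ is not constant, then the open set $C_0$ where $\nabla f$ and $\nabla g$ are independent is dense in $C$.*

**Proof.** Let $\nabla f(a)=\nabla g(a)$. Parametrize the level surface of $f$ through $a$ by $u$. By (4.1) and Lemma 4.2, $q=0$ on this surface near $a$.

As $Q$ has two independent rows, the functions in Lemma 4.1 all vanish at a point only if $q=0$ there. Hence $q=0$ in a full neighborhood of $a$.

On any open set where $q=0$, (4.1) gives $\lambda=0$, and so $\nabla f=\nabla g$. Thus the set where the gradients agree is open and closed, which proves the first assertion. The same observation then proves the second. ■

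Usually not even one value of the gradient is needed.

**Proposition 4.4.** *Let $f\in\mathcal A$ be of class $C^3$, with $\operatorname{rank}Q\ge3$ everywhere. If at one point $Q_v+\beta Q$ has rank at least two for every $\beta\in\mathbb R$, then $\mathcal M(f)=\{f\}$.*

**Proof.** Suppose that $g\in\mathcal M(f)$ and $g\ne f$. By Lemma 4.1, each row $Q_i$ satisfies
$$q_v\wedge Q_i+q\wedge(Q_i)_v=0.$$
Hence $q\wedge q_v\wedge Q_i=0$. The rank condition gives $q_v=\beta q$ for some $\beta$ at each point of $C_0$. All rows of $Q_v+\beta Q$ are then multiples of $q$, so this matrix has rank at most one.

Approach any point of $C$ from $C_0$. The numbers $\beta$ stay bounded, since otherwise $Q$ would have rank at most one in the limit. So the hypothesis fails at every point. ■

**Remark 4.5.** The hypothesis at one point is generic. Adding a cubic term to $f$ changes $Q_v$ at that point by an arbitrary symmetric matrix and leaves $Q$ unchanged there. The exceptional matrices form a set of dimension at most $n<n(n-1)/2$.

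## 5. Characterization of functions with a common quasi-Hessian

With a fixed basis, only very special pseudolinear functions occur as differences. By a *pencil* we mean a two-dimensional space of affine functions, together with the hyperplanes that its members define.

**Theorem 5.1.** *Let $f,g\in\mathcal A$, let $f$ satisfy* (P3), *and let $w=f-g$ be nonconstant. Then $Qf=Qg$ if and only if the following two conditions hold.*

(LF) *$w=\phi(\ell_1/\ell_0)$, where $\ell_0,\ell_1$ are linearly independent affine functions, $\ell_0>0$ on $C$, and $\phi$ is of class $C^2$ with $\phi'\neq0$.*

(GR) *With $\rho=\ell_0\,|\phi'(\ell_1/\ell_0)|^{-1/2}$, the vector field*
$$\log|\rho f_v|\,\nabla f+\log|\rho g_v|\,\nabla g$$
*is a gradient on $C$.*

**Proof.** Necessity: By Theorems 4.3 and 3.2, $w$ is pseudolinear and $\nabla w\ne0$. Write $\Omega=\Omega_w$. By (2.1), the equality $S_f=S_g$ reads
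$$\nabla w\circ(\Omega-\omega_f)=\nabla g\circ(\omega_f-\omega_g).$$
On $C_0$ the vectors $\nabla w,\nabla g$ are independent. Unique factorization of a product of linear forms yields a scalar $\sigma$ with
$$\omega_f-\omega_g=\sigma\nabla w,\qquad \omega_f=\Omega-\sigma\nabla g,\qquad \omega_g=\Omega-\sigma\nabla f. \tag{5.1}$$
The formula $\sigma=(\omega_f-\omega_g)^\top\nabla w/\|\nabla w\|^2$ extends $\sigma$ continuously to $C$. By density, (5.1) holds throughout $C$. Note that $\sigma$ is symmetric in $f$ and $g$.

We show next that the level hyperplanes of $w$ belong to a pencil. Near a given point, choose orthonormal coordinates $(\xi,\eta)\in\mathbb R^{n-1}\times\mathbb R$ with $w_\eta\neq0$. Solve $w=s$ by $\eta=L(\xi,s)$ on a product neighborhood. Then $L$ is of class $C^2$, and $L$, $L_s$, $L_{ss}$ are affine in $\xi$. Multiplying $\nabla^2w=\nabla w\circ\Omega$ by the last coordinate vector, we find
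$$\Omega=\nabla\log|w_\eta|+\kappa\nabla w,\qquad \kappa=-\frac{w_{\eta\eta}}{2w_\eta^2}=\frac{L_{ss}}{2L_s}.$$
Now (2.1) and (5.1) give
$$\nabla\log|f_v/w_\eta|\equiv-(\kappa+\sigma)\nabla g\pmod{\nabla f},$$
$$\nabla\log|g_v/w_\eta|\equiv(\kappa-\sigma)\nabla f\pmod{\nabla g}.$$

Near $a\in C_0$, complete $f,g$ to a coordinate system. The two logarithms depend on $f,g$ only, and so do their partial derivatives $-(\kappa+\sigma)$ and $\kappa-\sigma$. Hence $\kappa$ is constant near $a$ on the $(n-2)$-dimensional manifold
$$N=\{f=f(a),\ g=g(a)\}.$$
For $s=w(a)$, the affine function $L_{ss}(\cdot,s)-2\kappa(a)L_s(\cdot,s)$ therefore vanishes on the projection of a piece of $N$. It must vanish identically. Otherwise that piece would be open in an affine subspace of dimension $n-2$, contrary to (NF).

By density and continuity, $L_{ss}=2\kappa(s)L_s$ for all $s$ in the neighborhood. Integration gives
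$$L(\xi,s)=L(\xi,s_0)+\vartheta(s)L_s(\xi,s_0)$$
for some function $\vartheta$. So the hyperplanes $w=s$ with $s$ near $s_0$ belong to a pencil. Two hyperplanes determine a pencil and $w(C)$ is an interval, so a single pencil $V$ contains them all.

The members of $V$ have no common zero in $C$, since distinct level sets are disjoint. Thus a basis of $V$ maps $C$ onto a convex set in $\mathbb R^2\setminus\{0\}$. This set is either open or contained in a line missing $0$. In both cases some $\ell_0\in V$ is positive on $C$. Complete it to a basis $\ell_0,\ell_1$. Then $\ell_1/\ell_0$ has nonvanishing gradient and the same level sets as $w$, which proves (LF).

By (2.3), $\Omega=-\nabla\log\rho$. For $\alpha=\log|\rho f_v|$ and $\beta=\log|\rho g_v|$, relations (2.1) and (5.1) give
$$\nabla\alpha\equiv-\sigma\nabla g\pmod{\nabla f},\qquad \nabla\beta\equiv-\sigma\nabla f\pmod{\nabla g}. \tag{5.2}$$
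Hence the Jacobian matrix of $\alpha\nabla f+\beta\nabla g$ is symmetric, and (GR) follows.

Sufficiency: By (LF) and (NF), the vectors $\nabla f,\nabla g$ are independent on a dense set. Fix a point of this set. Condition (GR) says that $\nabla f\wedge\nabla\alpha+\nabla g\wedge\nabla\beta=0$, so (5.2) holds for some $\sigma$ by Cartan's lemma. Thus
$$\omega_f=\Omega-\sigma\nabla g+c_1\nabla f,\qquad \omega_g=\Omega-\sigma\nabla f+c_2\nabla g$$
for some numbers $c_1,c_2$. It follows that
$$S_f-S_g=2c_2\nabla g\nabla g^\top-2c_1\nabla f\nabla f^\top.$$
This matrix annihilates $d$, so $c_1=c_2=0$. By continuity $S_f=S_g$ on $C$. ■

## 6. The number of functions with a given quasi-Hessian

Throughout this section $f\in\mathcal A$ satisfies (P3). To each pair of distinct elements of $\mathcal M(f)$, Section 5 attaches a pencil and functions $\rho$ and $\sigma$. We first ask when a third element has the same pencil.

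**Lemma 6.1.** *Let $g\in\mathcal M(f)$, $g\ne f$, and $w=f-g$. A function $k=g+\chi(w)\in\mathcal A$ belongs to $\mathcal M(f)$ if and only if*
$$\chi''(w)+2\sigma\chi'(w)\bigl(1-\chi'(w)\bigr)=0\quad\text{on }C. \tag{6.1}$$

**Proof.** By (5.1),
$$\nabla^2k-S_g=\nabla k\circ\Omega-\sigma\nabla f\circ\nabla g+\chi''\nabla w\nabla w^\top.$$
As linear forms on $T_k$, we have $\nabla g=-\chi'\nabla w$ and $\nabla f=(1-\chi')\nabla w$. So on $T_k$ the displayed form equals $\nabla w\nabla w^\top$ times the left side of (6.1). At points of the dense set $C_0$, the form $\nabla w$ is nonzero on $T_k$. Now apply Lemma 2.1. ■

Suppose that $\sigma$ is a function of $w$. Put $E(s)=\exp\bigl(2\int_{s_0}^s\sigma\bigr)$, with $s_0\in w(C)$. Then (6.1) is a Riccati equation for $\chi'$. Its solutions are
$$\chi_\tau'=\frac{\tau}{\tau+(1-\tau)E}, \tag{6.2}$$
where $\tau$ is any real number for which the denominator has no zero in $w(C)$. For $0\le\tau\le1$ we have $0\le\chi_\tau'\le1$. So if $f_v$ and $g_v$ have the same sign, these values of $\tau$ give a continuum of elements of $\mathcal M(f)$.

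**Theorem 6.2.** *Let $f\in\mathcal A$ satisfy* (P3). *If $\mathcal M(f)$ has more than two elements, then it has the cardinality of the continuum, and one of the following holds.*

(A) *For any $g\ne f$ in $\mathcal M(f)$, the function $\sigma$ depends only on $w=f-g$. The set $\mathcal M(f)$ consists of those functions $g+\chi_\tau(w)$ given by* (6.2) *that belong to $\mathcal A$.*

(B) *There are a function $\Psi=F(u)+cv$, a positive affine function $\ell$ and a constant $\nu\ne0$ such that*
$$f=\Psi/\ell\qquad\text{or}\qquad f=\nu^{-1}\log(\Psi/\ell).$$
*The set $\mathcal M(f)$ consists of the members of $\mathcal A$ of the form $(\Psi+\tilde\ell)/\ell$, respectively $\nu^{-1}\log(\Psi/\tilde\ell)$, with $\tilde\ell$ affine.*

**Proof.** By Theorem 4.3, the cardinality is at most the continuum.

Assume first that all nonconstant differences $f-g$ have the same pencil. Fix $g\ne f$. Every element of $\mathcal M(f)$ then has the form $g+\chi(w)$. For a third element, $\chi'$ omits the values $0$ and $1$ by Theorem 4.3. So (6.1) shows that $\sigma$ is a function of $w$, and (A) follows. The same argument applies to any pair of distinct elements. Among three elements, two have $v$-derivatives of the same sign, so we obtain a continuum.

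Assume now that $f_1=f$, $f_2$, $f_3$ are distinct elements such that $w_{12}$ and $w_{13}$ have different pencils, where $w_{ij}=f_i-f_j$. Different pencils share at most one hyperplane. Hence $\nabla w_{12}$ and $\nabla w_{13}$ are independent outside some hyperplane. Consequently:

(∗) a continuous function on $C$ that is locally a function of $w_{12}$, and also locally a function of $w_{13}$, is constant.

Summing the first relation of (5.1) cyclically gives
$$\sigma_{12}\nabla w_{12}+\sigma_{23}\nabla w_{23}+\sigma_{31}\nabla w_{31}=0.$$
The three gradients have sum zero and span a plane on a dense set. So the three coefficients are one and the same function $\sigma$. Again by (5.1),
$$-\nabla\log\rho_{ij}=\omega_{f_i}+\sigma\nabla f_j.$$
Hence $\nabla\log(\rho_{13}/\rho_{12})=\sigma\nabla w_{23}$, and $\sigma$ is locally a function of $w_{23}$. By symmetry the same holds for $w_{12}$ and $w_{13}$. So $\sigma$ is constant by (∗). Two of the $f_i$ have $v$-derivatives of the same sign, and (6.2) gives a continuum.

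Put $\nu=2\sigma$. Let $G(t)=(e^{\nu t}-1)/\nu$ if $\nu\ne0$, and $G(t)=t$ if $\nu=0$. By (2.3) and (5.1),
$$\Omega_{G(w_{1j})}=\omega_f+\sigma\nabla f\qquad(j=2,3).$$
By (LF) and (2.3), this field equals $-\nabla\log\ell$ for a positive $C^1$ function $\ell$. Moreover, for each of the two pencils $\ell$ has the form $\ell_0\zeta(\theta)$ with $\theta=\ell_1/\ell_0$. The gradient
$$\nabla\ell=(\zeta-\theta\zeta')\nabla\ell_0+\zeta'\nabla\ell_1$$
depends only on $\theta$. By (∗) it is constant, so $\ell$ is affine.

From (2.1) we now get
$$\nabla^2G(f)=e^{\nu f}S_f-\nabla G(f)\circ\nabla\log\ell,\qquad\text{hence}\qquad \nabla^2(\ell\,G(f))=\ell e^{\nu f}S_f.$$
The last matrix annihilates $d$, so $\ell\,G(f)$ has constant $v$-derivative. Thus $f$ has the form in (B), with $\Psi=\ell f$ if $\nu=0$, and $\Psi=\ell e^{\nu f}$ otherwise.

It remains to identify $\mathcal M(f)$. Let $k$ be any admissible function of the form listed in (B). Lemma 2.1 gives $S_k=\nabla^2\Psi/\ell$, respectively $S_k=\nabla^2\Psi/(\nu\Psi)$. Neither expression involves $\tilde\ell$, so $k\in\mathcal M(f)$.

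Conversely, let $g\in\mathcal M(f)$ and $a\in C$. Choose $\tilde\ell$ so that $k$ has the same value and gradient as $g$ at $a$. Theorem 4.3, applied on a small ball, gives $g=k$ near $a$. Thus $\ell g-\Psi$, respectively $\Psi e^{-\nu g}$, is locally affine, and hence affine. ■

On the whole space the exceptional functions are easy to recognize.

**Corollary 6.3.** *Let $C=\mathbb R^n$ and let $f\in\mathcal A$ satisfy* (P3). *Then $f-g$ is a function of one linear form for each $g\in\mathcal M(f)$. Unless $f_v$ is a function of one linear form, $\mathcal M(f)$ has at most two elements.*

**Proof.** Positive affine functions on $\mathbb R^n$ are constant, so the first claim follows from (LF).

Suppose there are more than two elements. In case (B), $\ell$ is constant. The logarithmic form is impossible, since $\Psi>0$ would force $c=0$ and hence $f_v=0$. So $f_v$ is constant.

In case (A), the functions $w$, $\rho$ and $\sigma$ depend on one linear form $\theta$. Put $\zeta=\rho E(w)^{-1/2}$, which is a positive $C^1$ function of $\theta$. By (5.1), $\omega_f=-\nabla\log\zeta-\sigma\nabla f$. With $A=\zeta f_v$, formula (2.2) becomes
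$$\nabla A=-K\nabla f,\qquad K=2\sigma A+\zeta_v.$$
So $A$ and $K$ are locally functions of $f$. Along any line in a hyperplane $\theta=\text{const}$ we have $K'=-2\sigma Kf'$. Hence on each such hyperplane $K$ vanishes either identically or nowhere.

By (NF), each of these hyperplanes contains a point near which $f$ and $\theta$ can serve as independent coordinates. Since $K$ depends only on $f$ near that point, the set of values of $\theta$ for which $K=0$ is open. It is also closed. If $K\equiv0$, then $A$ is constant and $f_v=A/\zeta$ is a function of $\theta$, as claimed.

Otherwise $K$ vanishes nowhere. Near the points just chosen,
$$K(f)=2\sigma(\theta)A(f)+\zeta_v(\theta)$$
with $A$ nonconstant. So $\sigma$ and $\zeta_v$ are locally constant in $\theta$, and hence constant. Positivity of $\zeta$ gives $\zeta_v=0$, and then $\sigma\ne0$. Now $A_v=-Kf_v$ reads $(1/f_v)_v=2\sigma$. This is impossible, because $1/f_v$ has no zero on $\mathbb R^n$. ■

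## 7. Sharpness of the results

Put $z=v+\|u\|^2/2$. For $\psi'\neq0$, Lemma 2.1 gives
$$Q\bigl(\psi(z)+F(u)\bigr)=\psi'I+\nabla^2F+\frac{\psi''}{\psi'^2}\nabla F\nabla F^\top. \tag{7.1}$$

**Example 7.1.** Let $C=\mathbb R^n$ with $n\ge4$. All the possibilities of Section 6 occur for convex functions with positive definite quasi-Hessian.

- For $f=e^z+\frac12\sum_j ju_j^2$, at the origin $Q=I+\operatorname{diag}(1,\dots,n-1)$ and $Q_v=I$. By Proposition 4.4, $\mathcal M(f)$ has one element.
- The functions $e^z\pm u_1$ share the quasi-Hessian $e^zI+e^{-z}e_1e_1^\top$. By Corollary 6.3, no third function does.
- The function $\frac12\|u\|^2+e^v$ and the functions $\frac12\|u\|^2+c^{-1}\log(1+ce^v)$, $c>0$, share the quasi-Hessian $I+e^{-v}uu^\top$. This is case (A).
- The function $z$ falls under case (B).

**Example 7.2.** Theorem 4.3 fails in rank one. For $n=2$, the equation $Qf\equiv1$ is the backward heat equation $h_t+h_{uu}=0$. Two of its solutions give
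$$f=v+\frac{u^2}2,\qquad g=\frac{v+u^2/2-u^3}{1-6u}\qquad(u<1/6).$$
These functions have the same quasi-Hessian and the same gradient at the origin, but $f-g$ is not constant.

The last result shows that Theorems 3.2(i), 5.1 and 6.2 fail if only two positive eigenvalues are assumed.

**Proposition 7.3.** *On the half-space $v>1/4$ of $\mathbb R^3$ there is a real analytic $f\in\mathcal A$ with positive definite quasi-Hessian such that $\mathcal M(f)$ has exactly four elements. Two of them have a difference that is not pseudolinear.*

**Proof.** Define $s=s(z)\in(0,1)$ by $z=s^2/4-\frac12\log s$. Then $s'=-2s/(1-s^2)$. Put $P=1+s$ and $R=1-s$, so that
$$P'=-R'=1/P-1/R.$$
The functions $\psi_1=(s-\log s)/2$ and $\psi_2=-(s+\log s)/2$ satisfy $\psi_1'=1/P$ and $\psi_2'=1/R$. By (7.1), the four functions
$$f_\pm=\psi_1(z)\pm u_1,\qquad g_\pm=\psi_2(z)\pm u_2$$
all have the quasi-Hessian $Q=\operatorname{diag}(1/R,1/P)$. The difference $f_+-g_+=s(z)+u_1-u_2$ has nonzero quasi-Hessian by (7.1), so it is not pseudolinear.

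Let $k$ be any element of $\mathcal M(f_+)$, with local implicit function $h(u,t)$. Put $Z=h+\|u\|^2/2$. Then
$$\nabla_u^2Z=I-Z_t\,Q(Z).$$
In particular $Z_{12}=0$. So $Z_t/R(Z)=1-Z_{11}$ is independent of $u_2$, and $Z_t/P(Z)=1-Z_{22}$ is independent of $u_1$. Taking the mixed derivative of the logarithm of their quotient, we obtain
$$(\log(P/R))''(Z)\,Z_1Z_2=0.$$
The function $(\log(P/R))'=-4s/(1-s^2)^2$ has positive derivative in $z$. Hence $Z_1Z_2=0$, and one of the two factors vanishes on an open set.

Suppose $Z_2=0$ on an open set. Then $Z_t=P(Z)$ there, so $k=\psi_1(z)+F(u_1)$ on some open set. Formula (7.1) gives
$$F''=(1/R-1/P)(1-F'^2).$$
The first factor is strictly monotone in $z$, while $F$ depends on $u_1$ only. Therefore $F'^2=1$. By Theorem 4.3, $k$ is $f_+$ or $f_-$ up to a constant. In the same way, $Z_1=0$ leads to $g_+$ or $g_-$. ■

**Remark 7.4.** We do not know whether, for $n=3$ and a positive definite quasi-Hessian, a finite set $\mathcal M(f)$ can have more than four elements.
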